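\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\avrc}{\mathcal{L}}
\newcommand{\Cd}{\mathbb{C}}
\newcommand{\Cr}{\mathbb{C}^{\star}}
\newcommand{\inR}{\mathsf{R}}
\newcommand{\RDF}{\inR_{DF}^{\star}}
\newcommand{\RCS}{\inR_{CS}^{\star}}
\newcommand{\RM}{\inR_{M}}
\newcommand{\RMI}{\inR_{MI}}
\newcommand{\RKS}{\inR_{KS}}
\newcommand{\Ir}{\mathsf{I}_{r}}
\newcommand{\Id}{\mathsf{I}_{d}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Gset}{\mathcal{G}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\xvec}{\mathbf{x}}
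\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\hI}{\hat{I}}
\newcommand{\poly}{\mathrm{poly}}

\title{Sharp Constants for Partial Decode-Forward over the\\ Arbitrarily Varying Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the partial decode-forward rate can be guaranteed over an arbitrarily varying relay channel with finite alphabets and no constraints. The random code capacity is at least $(e-1)/(2e-1)$ times the partial decode-forward rate under the worst i.i.d.\ state of known distribution. It is also at least $1-1/e$ times the max-min partial decode-forward rate with independent sender and relay inputs. Neither constant can be increased by any coding scheme. We show this using two families of channels, with three and two states and with growing input and output alphabets. On both families, the capacity is unbounded, while the lower bound of Pereg and Steinberg is at most two bits.
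\end{abstract}

\section{Introduction}

In the relay channel of van der Meulen \cite{vdM}, a sender reaches a receiver with the assistance of a third terminal, which both listens and transmits. Many of the known capacity results for this model rest on the partial decode-forward bound of Cover and El Gamal \cite{CEG}. It meets the cutset bound for degraded and reversely degraded channels \cite{CEG}, for semideterministic channels \cite{EGA}, and for channels with orthogonal sender components \cite{EGZ}. The scheme splits the message into a part that the relay decodes and a part that bypasses the relay, and the split is tuned to the channel law.

When a jammer controls the channel state, the law is not available for tuning. For random codes without a relay, this costs nothing: by Blackwell, Breiman and Thomasian \cite{BBT}, the random code capacity of an arbitrarily varying channel (AVC) is its capacity under the worst i.i.d.\ state. Pereg and Steinberg \cite{PS,PSj} introduced the arbitrarily varying relay channel (AVRC), and proved cutset and partial decode-forward bounds for it. Their lower bound protects each part of the message against its own worst state distribution $q$, and thus contains the sum
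\begin{align}
\label{eq:twomin}
\min_q I_q(U;Y_1|X_1)+\min_q I_q(X;Y|U,X_1)\,.
\end{align}
Their bound for the primitive AVRC \cite{PSg} has the same form. With orthogonal sender components, they found the capacity when the state acts on the sender-relay link alone. Suppose instead that the jammer can cut either of the sender's two links, but not both at once. Then (\ref{eq:twomin}) is zero, although every i.i.d.\ state may leave a path open. This raises the question whether the two minima can be merged into one, and if not, how much of the merged rate can be recovered.

Related work deals with compound and fading relay channels. Decode-forward and compress-forward strategies for an uninformed sender were studied in \cite{SGS,BP}, and layered transmission with a relay in \cite{BSS} (see also the survey \cite{TSS}). For compound Gaussian networks, the cutset bound is achievable within an additive constant \cite{ADT}. We are not aware of an earlier constant-factor guarantee for partial decode-forward over general AVRCs, or of a matching converse.

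In this work, we show that the minima cannot be merged, and we find the exact worst-case loss relative to two benchmarks. Relative to the merged bound with independent sender and relay inputs, the fraction that random codes can always achieve is $1-1/e\approx 0.632$. Relative to partial decode-forward with full knowledge of $q$, it is $(e-1)/(2e-1)\approx 0.387$. The first constant is already optimal for channels with a binary state and orthogonal sender components. Hence, the cutset bound is no longer tight for that class when the state acts on both links. The converse parts apply to all codes. They are based on a sender-relay link over which undecoded information is almost impossible to forward, even at a relay rate far above the capacity of the link. Finally, we show that if the benchmark is the capacity under the worst i.i.d.\ state, rather than the partial decode-forward rate, then no positive constant is valid for all AVRCs.

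Several ingredients come from earlier work. Layering against an unknown channel is the broadcast approach of Cover \cite{Cover} and Shamai \cite{Shamai}, and repeating one long message over many blocks is taken from \cite{ADT,NNC}. Our layer rates and our jamming distribution are the saddle point of the minimax regret pricing problem of Bergemann and Schlag \cite{BS}. In the converse, we compare the relay's observation with an independent copy of it, as in the upper bounds of \cite{Zhang,WOX,EGN}. We also differentiate mutual information with respect to an erasure probability, as in the area theorem \cite{AKtB}. What is new there is a link for which these two steps lose only a lower-order term.

\section{Definitions}

\subsection{Notation}
All alphabets are finite, logarithms are to base $2$, and $h$ is the binary entropy function. We write $[i:j]=\{i,\ldots,j\}$, which is empty if $i>j$, and $x^n=(x_1,\ldots,x_n)$. The sequence $x^n$ without its $i$th entry is $x_{\sim i}$. Boldface letters are sequences of length $n$, and $\hI(\vvec;\yvec|\zvec)$ is the conditional mutual information under their joint type. A factor that grows at most polynomially in $n$ is written $\poly(n)$. The symbol $*$ marks an erasure. Throughout,
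\begin{align}
\kappa\triangleq 1-\frac1e\,,\qquad\text{so that}\qquad \frac{\kappa}{1+\kappa}=\frac{e-1}{2e-1}\,.
\end{align}

\subsection{Channel Description}
We use the model of \cite{PS}. An AVRC $\avrc$ is a memoryless channel $W(y,y_1|x,x_1,s)$, where $x$ and $x_1$ are the inputs of the sender and the relay, $y$ and $y_1$ are the outputs at the receiver and the relay, and $s\in\Sset$ is the state. There are no input or state constraints. Each pmf $q$ on $\Sset$ defines an ordinary relay channel, the \emph{averaged channel}
\begin{align}
W_q(y,y_1|x,x_1)=\sum_{s\in\Sset}q(s)W(y,y_1|x,x_1,s)\,.
\end{align}
Its capacity is $\Cd(W_q)$, and $I_q$ is mutual information under $W_q$. The AVRC has \emph{orthogonal sender components} if $X=(X',X'')$ and $W=W_{Y|X',X_1,S}\,W_{Y_1|X'',X_1,S}$.

\subsection{Coding}
A code of length $n$ and rate $R$ has an encoder that maps a uniform message $M\in[1:2^{nR}]$ to $X^n$, relay functions that map $Y_1^{i-1}$ to $X_{1,i}$, and a decoder that maps $Y^n$ to an estimate of $M$. In a random code, these maps depend on a random variable $\Gamma$, which is shared by the three terminals and is independent of the message and the states. A rate is achievable if the average probability of error, maximized over $s^n\in\Sset^n$, can be made to vanish as $n\to\infty$. The suprema of the rates achievable with deterministic and random codes are $\Cd(\avrc)$ and $\Cr(\avrc)$, respectively.

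\subsection{Known Bounds and Benchmark Rates}
For a pmf $p=p(u,x,x_1)$, where $U$ has any finite alphabet, let
\begin{align}
\Ir(p,q)&=I_q(U;Y_1|X_1)\,,\qquad \Id(p,q)=I_q(X;Y|U,X_1)\,,\\
\inR(p,q)&=\min\big\{I_q(X,X_1;Y)\,,\;\Ir(p,q)+\Id(p,q)\big\}\,.
\end{align}
The partial decode-forward rate of $W_q$ is $\sup_p\inR(p,q)$. By \cite[Theorem 4]{PS}, $\RDF(\avrc)\le\Cr(\avrc)\le\RCS(\avrc)$, where
\begin{align}
\RDF(\avrc)&=\sup_p\Big[\min\big\{\min_q I_q(U,X_1;Y)\,,\;\min_q\Ir(p,q)\big\}+\min_q\Id(p,q)\Big]\,,\\
\RCS(\avrc)&=\min_q\max_{p(x,x_1)}\min\big\{I_q(X,X_1;Y)\,,\;I_q(X;Y,Y_1|X_1)\big\}\,.
\end{align}
We also use \cite[Lemma 6]{PS}: if the sender-relay and sender-receiver AVCs each have positive deterministic code capacity for some fixed relay input, then $\Cd(\avrc)=\Cr(\avrc)$.

The natural candidates for improving on $\RDF$ are
\begin{align}
\RMI(\avrc)=\sup_{p(u,x)p(x_1)}\min_q\inR(p,q)\,,\qquad
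\RM(\avrc)=\sup_{p}\min_q\inR(p,q)\,,\qquad
\RKS(\avrc)=\inf_q\sup_{p}\inR(p,q)\,.
\end{align}
The subscripts abbreviate `merged, with independent inputs', `merged', and `known statistics'. We have
\begin{align}
\label{eq:order}
\max\{\RDF,\RMI\}\le\RM\le\RKS\le\inf_q\Cd(W_q)\le\RCS\,,
\end{align}
where the last two inequalities are the bounds of \cite{CEG} applied to each $W_q$.

\section{Main Results}

\subsection{Layered Lower Bounds}

\begin{theorem}
\label{theo:lower}
The random code capacity of every AVRC $\avrc$ satisfies
\begin{enumerate}[1)]
\item $\displaystyle\Cr(\avrc)\ge\Big(1-\frac1e\Big)\RMI(\avrc)$,
\item $\displaystyle\Cr(\avrc)\ge\frac{e-1}{2e-1}\,\RKS(\avrc)$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:lower} contains the proof. The sender offers the relay many interleaved layers, with geometrically spaced rates, and the relay forwards those that it can decode. These bounds complement $\RDF$, which can be larger, for instance when there is no state.

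\subsection{A Link That the Relay Must Decode}
The loss in Theorem~\ref{theo:lower} comes partly from layers that the relay hears but cannot decode. One might hope to recover them by compression. We now construct a link that rules this out.

\begin{definition}
\label{def:link}
Fix an integer $k\ge2$ and a set $\Aset$ with $\log|\Aset|=2^k$. For $\ell\ge0$, the \emph{subset channel} $\Phi_\ell$ maps $a\in\Aset$ to a random set $Z\subseteq\Aset$, which contains $a$ and contains every other letter independently with probability $2^{-\ell}$.

The \emph{multiscale link} has input $A\in\Aset$, state $S\in\{0,1\}$ and output $O=(S,L,Z)$. If $S=0$, then $L=0$. If $S=1$, then, independently of $A$,
\begin{align}
\Pr(L=2^j)=2^{-j}\quad\text{for }j\in[1:k]\,,\qquad \Pr(L=0)=2^{-k}\,.
\end{align}
Given $(A,S,L)$, the set $Z$ is drawn from $\Phi_L(\cdot|A)$.
\end{definition}
In state $0$, the output is constant, since $Z=\Aset$. In state $1$, each of the $k$ scales contributes about one bit, and the capacity is between $k-2$ and $k$ (see (\ref{eq:linkcap})).

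\begin{lemma}
\label{lemm:forward}
Send an arbitrarily distributed $A^n$ through the multiscale link, with i.i.d.\ $\text{Bernoulli}(\theta)$ states independent of $A^n$. Then $G(\theta)\triangleq I_\theta(A^n;O^n)$ is a polynomial that is nondecreasing on $[0,1]$. Furthermore, every function $V$ of $O^n$ that takes at most $2^{nC_1}$ values satisfies
\begin{align}
\label{eq:forward}
I_\theta(A^n;V|S^n,L^n)\le G(\theta)-\theta G'(\theta)+n\big[3+\log(3+C_1)\big]\,.
\end{align}
\end{lemma}
The lemma is proved in Appendix~\ref{app:forward}. One may read $\theta G'(\theta)$ as the information that the relay has received but not decoded. For example, with independent uniform inputs, $G$ is linear. The relay then receives about $\theta k$ bits per symbol, and can pass on at most $3+\log(3+C_1)$ of them.

\subsection{Optimality of the Constants}

\begin{example}
\label{ex:one}
Fix integers $C_1\ge k\ge2$. The AVRC $\avrc_1$ has $\Sset=\{0,1\}$, relay input $X_1\in\{0,1\}^{C_1}$, and orthogonal sender components $X'=(T',D)$ and $X''=(T'',A)$. Here, $T'$ and $T''$ are bits, $D\in\{0,1\}^k$ and $A\in\Aset$. The outputs are
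\begin{align}
Y_1=(T'',O)\,,\qquad Y=(S,T',X_1,E)\,,
\end{align}
where $O$ is the output of the multiscale link with input $A$ and state $S$, while $E=D$ if $S=0$ and $E=*$ if $S=1$. Thus, at each time, the jammer cuts one of two links of about $k$ bits.
\end{example}

\begin{example}
\label{ex:two}
Fix $k\ge2$. The AVRC $\avrc_2$ has $\Sset=\{0,1,2\}$, $X_1\in\{0,1\}^{2k}$ and $X=(T,D,A,B)$. Here, $T$ is a bit, $D\in\{0,1\}^k$, $A\in\Aset$ and $B\in\{0,1\}^{2k}$. Both outputs include $(S,T)$, and their remaining components are as follows.
\begin{itemize}
\item If $S\in\{0,1\}$, the relay gets $O$ and the receiver gets $(X_1,E)$, as in Example~\ref{ex:one}. However, when $T=1$, the inputs $A$ and $D$ are first replaced by fixed letters.
\item If $S=2$, the relay gets $B$. The receiver gets the first $k$ bits of $X_1$ when $T=1$, and $*$ when $T=0$.
\end{itemize}
The sender must now also divide its time between the two positions of the switch $T$.
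\end{example}

\begin{theorem}
\label{theo:sharp}
In both examples, partial decode-forward meets the cutset bound on every averaged channel, and $\RDF\le2$. Moreover,
\begin{enumerate}[1)]
\item $k\le\RMI(\avrc_1)\le\RCS(\avrc_1)\le k+2$, and
\begin{align}
\Big(1-\frac1e\Big)k\le\Cd(\avrc_1)=\Cr(\avrc_1)\le\Big(1-\frac1e\Big)k+5+\log(3+C_1)\,;
\end{align}
\item $k-2\le\RKS(\avrc_2)=\RCS(\avrc_2)\le k+1$, and
\begin{align}
\frac{e-1}{2e-1}(k-2)\le\Cd(\avrc_2)=\Cr(\avrc_2)\le\frac{e-1}{2e-1}\,k+4+\log(3+2k)\,.
\end{align}
\end{enumerate}
Letting $k\to\infty$, with $C_1=k$, it follows that neither constant in Theorem~\ref{theo:lower} can be increased.
\end{theorem}
The analysis appears in Appendix~\ref{app:sharp}. For $C_1=k\ge29$, part 1 gives $\Cr(\avrc_1)<\RMI(\avrc_1)\le\RM(\avrc_1)$, so the minima in (\ref{eq:twomin}) cannot be merged. This happens even though the relay and the receiver both observe the state. It also shows that the equality $\Cr=\RDF=\RCS$ for orthogonal sender components \cite[Lemma 10]{PS} needs its assumption that $W_{Y|X',X_1,S}$ does not depend on the state. The ratio $\Cr(\avrc_1)/\RCS(\avrc_1)$ tends to $1-1/e$ for every relay rate with $k\le C_1\le 2^{o(k)}$.

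Theorems~\ref{theo:lower} and \ref{theo:sharp} immediately give the following.
\begin{coro}
\label{coro:class}
Let $\avrc$ be an AVRC such that partial decode-forward meets the cutset bound on every averaged channel. Then
\begin{align}
\frac{e-1}{2e-1}\,\RCS(\avrc)\le\Cr(\avrc)\le\RCS(\avrc)\,,
\end{align}
and the constant is the best possible for this class, even with three states.
\end{coro}

The optimality statements are asymptotic in the sizes of the input and output alphabets, and better constants may hold for small alphabets. For the intermediate benchmark $\RM$, it follows from (\ref{eq:order}) that the best constant lies between $(e-1)/(2e-1)$ and $1-1/e$. We have not determined its value.

\subsection{Beyond Partial Decode-Forward}
The next quantity in (\ref{eq:order}) is $\inf_q\Cd(W_q)$, the direct analogue of the formula in \cite{BBT}. Theorem~\ref{theo:lower} has no counterpart for it with an absolute constant.

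\begin{theorem}
\label{theo:beyond}
For every integer $r\ge2$, there is an AVRC $\avrc_3$ with $r$ states such that
\begin{align}
\inf_q\Cd(W_q)\ge1\qquad\text{and}\qquad\Cr(\avrc_3)\le h(1/r)+3/r\,.
\end{align}
\end{theorem}
The construction, in Appendix~\ref{app:beyond}, masks the relay's observation by noise about which the receiver has side information. This device is related to the modulo-sum relay channels of \cite{ARY}.

\appendices

\section{Proof of Theorem~\ref{theo:lower}}
\label{app:lower}

We use a standard estimate from the method of types \cite{CK}. If $\zvec$ and $\yvec$ are fixed and $\vvec\sim\prod_i p(v_i|z_i)$, then
\begin{align}
\label{eq:types}
\E\,2^{n\hI(\vvec;\yvec|\zvec)}\le\poly(n)\,.
\end{align}
Indeed, there are polynomially many joint types. Each is attained by at most $2^{n\hat H(\vvec|\yvec,\zvec)}$ sequences $\vvec$, and each of these has probability at most $2^{-n\hat H(\vvec|\zvec)}$, where $\hat H$ is empirical entropy.

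\subsection{Layered Frames}
Both parts use the same building block. Fix $p(u,x,x_1)$ and $\beta>0$ such that
\begin{align}
\label{eq:beta}
\Ir(p,q)+\Id(p,q)\ge\beta\qquad\text{for all }q\,.
\end{align}
Fix an integer $K\ge4$ and $0<\delta<\beta/(2eK)$. Define
\begin{align}
\rho_j=\beta e^{-j/K}\,,\qquad \sigma=(\kappa K-2)\beta\,,\qquad
\Gset(q)=\{j\in[1:K]:\Ir(p,q)\ge\rho_{j-1}\}\,,
\end{align}
and note that $\sigma-K\delta>0$. Since $1-e^{-x}\le x\le e^x-1$,
\begin{align}
\label{eq:gaps}
\rho_j-\rho_{j+1}\le\rho_j/K\le\rho_{j-1}-\rho_j\,.
\end{align}
In particular, $\rho_{j-1}-\rho_j>2\delta$ for $j\in[1:K]$. We claim that
\begin{align}
\label{eq:layers}
\sum_{j\in\Gset(q)}\rho_j+K\,\Id(p,q)\ge\sigma\quad\text{for all }q\,,\qquad\text{and}\qquad
\sigma\le\sum_{j=1}^K\rho_j\le\kappa K\beta\,.
\end{align}
For every $i\in[1:K+1]$, telescoping (\ref{eq:gaps}) gives $\sum_{j=i}^K\rho_j\ge K(\rho_i-\rho_{K+1})\ge K(\rho_i-\beta/e)$. Choose $i$ such that $\Gset(q)=[i:K]$. If $i=1$, then $\rho_i\ge\beta-\beta/K$. If $i\ge2$, then $\Ir(p,q)<\rho_{i-2}\le\rho_i+2\beta/K$. In both cases,
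\begin{align}
\sum_{j\in\Gset(q)}\rho_j\ge K\big(\min\{\Ir(p,q),\beta\}-\beta/e\big)-2\beta\,.
\end{align}
By (\ref{eq:beta}), $\min\{\Ir,\beta\}+\Id\ge\beta$, which proves the first claim. The second follows from $K(\rho_1-\beta/e)\le\sum_{j=1}^K\rho_j\le K(\rho_0-\rho_K)$.

\emph{Codebook Generation}:
A \emph{frame} consists of $n$ groups of $K$ consecutive channel uses. In each group, an independent uniform cyclic shift assigns one use to each of $K$ layers, so every layer has $n$ uses. Let $N_j=\lceil2^{n\rho_j}\rceil$. Independently for each layer $j$, draw
\begin{itemize}
\item a relay codeword $\xvec_{1,j}\sim\prod_i p(x_{1,i})$;
\item conditionally independent codewords $\uvec_j(l)\sim\prod_i p(u_i|x_{1,j,i})$, for $l\in[1:N_j]$;
\item independently for each message $m$, a uniform bin index $l_j(m)\in[1:N_j]$, and then a codeword $\xvec_j(m)\sim\prod_i p\big(x_i|u_{j,i}(l_j(m)),x_{1,j,i}\big)$.
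\end{itemize}
All these choices, including the shifts, belong to the common randomness.

\emph{Encoding}:
To send $m$, the sender transmits $\xvec_j(m)$ in layer $j$, while the relay transmits $\xvec_{1,j}$. The outputs in this layer are $\yvec_j$ and $\yvec_{1,j}$.

\emph{Relay Decoding}:
After the frame, the relay sets $\hat l_j=l$ if $l$ is the only index with $\hI(\uvec_j(l);\yvec_{1,j}|\xvec_{1,j})\ge\rho_j+\delta$. Otherwise, $\hat l_j=*$. Let $\Dset^*=\{j:\hat l_j\ne*\}$.

\emph{Receiver's Test}:
For a candidate message $m'$ and a set $\Dset\subseteq[1:K]$, the receiver can check whether
\begin{align}
\label{eq:test}
\sum_{j\in\Dset}\rho_j+\sum_{j=1}^K\hI\big(\xvec_j(m');\yvec_j\,\big|\,\uvec_j(l_j(m')),\xvec_{1,j}\big)\ge\sigma-K\delta\,.
\end{align}

\begin{lemma}
\label{lemm:frame}
Suppose that $m$ is sent, and let $q$ be the type of the state sequence in the frame. With probability tending to one, uniformly over state sequences, the following hold.
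\begin{enumerate}[(a)]
\item $\hat l_j=l_j(m)$ for all $j\in\Dset^*$.
\item The pair $(m,\Dset^*)$ satisfies (\ref{eq:test}).
\item $\hI(\xvec_j(m),\xvec_{1,j};\yvec_j)\ge I_q(X,X_1;Y)-\delta$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a layer. Its $i$th state is chosen uniformly from the $K$ states of group $i$, independently over $i$. Hence, the $n$ transmitted and received tuples $(U,X,X_1,Y,Y_1)$ of the layer are independent, and the average of their distributions is $p\,W_q$. By Chebyshev's inequality, their joint type approaches $p\,W_q$ in probability, uniformly over state sequences. By uniform continuity, the empirical versions of $\Ir$, $\Id$ and $I_q(X,X_1;Y)$ are then within $\delta$ of their values in all layers, with probability tending to one. This gives (c). It also shows that the true index passes the relay's threshold in every layer of $\Gset(q)$, as $\rho_{j-1}-\delta>\rho_j+\delta$.

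A codeword $\uvec_j(l)$ with $l\ne l_j(m)$ is conditionally independent of $\yvec_{1,j}$ given $\xvec_{1,j}$. By (\ref{eq:types}) and Markov's inequality, the probability that one of these passes is at most $N_j\poly(n)2^{-n(\rho_j+\delta)}\to0$. Thus, with probability tending to one, (a) holds and $\Dset^*\supseteq\Gset(q)$. Then (b) follows from (\ref{eq:layers}).
\end{proof}

Next, fix $m'\ne m$ and $\Dset$. The channel outputs and the relay's decisions do not involve the variables $(l_j(m'),\xvec_j(m'))_{j=1}^K$. Let $\tilde l_1,\ldots,\tilde l_K$ be any symbols determined by the outputs and the rest of the code, and condition on these outputs and that part of the code. The probability that $l_j(m')=\tilde l_j$ for all $j\in\Dset$ is at most $2^{-n\sum_{j\in\Dset}\rho_j}$. Given the bin indices as well, the codewords $\xvec_j(m')$ are independent, and (\ref{eq:types}) applies to each. By Markov's inequality,
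\begin{align}
\label{eq:wrong}
\Pr\big(l_j(m')=\tilde l_j\text{ for all }j\in\Dset,\text{ and }(m',\Dset)\text{ satisfies (\ref{eq:test})}\big)\le\poly(n)\,2^{-n(\sigma-K\delta)}\,.
\end{align}
In the two schemes below, consecutive values of $n$ give blocklengths with bounded gaps. All other blocklengths are covered by padding.

\subsection{Part 1: Independent Inputs}
Let $0<\beta<\RMI(\avrc)$, and choose $p=p(u,x)p(x_1)$ with $\inR(p,q)\ge\beta$ for all $q$. Then (\ref{eq:beta}) holds, and also $I_q(X,X_1;Y)\ge\beta$ for all $q$.

\emph{Encoding}:
A single message $m\in[1:2^{nR'}]$ is sent in each of $F$ frames, using independent codebooks. We add the frame number $f$ as a subscript. Before frame $f$, the relay holds the history $w_f=(\hat l_{g,j})_{g<f,\,j\in[1:K]}$. For every possible history $w$, draw independent relay codewords $\xvec_{1,f,j}(w)$. The relay transmits those indexed by $w_f$. As $p$ is a product, the sender's codewords are generated without reference to the relay's. Therefore, given the earlier frames, each frame is distributed as in the previous subsection.

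\emph{Decoding}:
A candidate $m'$ and sets $\Dset_1,\ldots,\Dset_F\subseteq[1:K]$ determine presumed histories $w'_f$. Their $(g,j)$ entry is $l_{g,j}(m')$ if $j\in\Dset_g$, and $*$ otherwise. The receiver accepts $m'$ if there are sets such that, in every frame $f$, the pair $(m',\Dset_f)$ satisfies (\ref{eq:test}) with the relay codewords $\xvec_{1,f,j}(w'_f)$, and
\begin{align}
\label{eq:test2}
\hI\big(\xvec_{f,j}(m'),\xvec_{1,f,j}(w'_f);\yvec_{f,j}\big)\ge\rho_j\qquad\text{for all }j\in[1:K]\,.
\end{align}
It outputs the accepted message if there is exactly one.

\emph{Analysis of Probability of Error}:
Fix the state sequence, whose type may differ from frame to frame. By Lemma~\ref{lemm:frame}, and since $\beta-\delta>\rho_1$, the true message is accepted with the sets $\Dset_f^*$, with probability tending to one.

Fix $m'\ne m$ and $\Dset_1,\ldots,\Dset_F$. For each frame, consider two events, conditioned on everything in the earlier frames.
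\begin{itemize}
\item \emph{$w'_{f+1}=w_{f+1}$, and (\ref{eq:test}) holds in frame $f$.} This requires $w'_f=w_f$, and $l_{f,j}(m')=\hat l_{f,j}$ for all $j\in\Dset_f$. Its probability is thus bounded by (\ref{eq:wrong}).
\item \emph{$w'_f\ne w_f$, and (\ref{eq:test2}) holds in frame $f$.} The first condition is determined by the earlier frames, so assume it. Condition also on the shifts, the bin indices of $m$, the codewords actually used, and the outputs of frame $f$. The candidate's variables are then independent across layers. In layer $j$, we have $l_{f,j}(m')=l_{f,j}(m)$ with probability at most $2^{-n\rho_j}$. Otherwise, the pair $(\xvec_{f,j}(m'),\xvec_{1,f,j}(w'_f))$ is i.i.d.\ according to $p(x)p(x_1)$, and by (\ref{eq:types}) it meets its threshold with probability at most $\poly(n)2^{-n\rho_j}$. By (\ref{eq:layers}), the event has probability at most $\poly(n)2^{-n\sigma}$.
\end{itemize}
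The histories $w_1$ and $w_1'$ are empty, and once two histories differ, they differ from then on. So there is a $t\in[1:F+1]$ such that $w'_f=w_f$ exactly for $f\le t$. If $m'$ is accepted with the given sets, then the first event occurs in all frames $f<t$, and the second in all frames $f>t$. These are at least $F-1$ frames. We multiply the conditional probabilities for each fixed $t$, and sum over $t$, the sets and $m'$. A wrong message is thus accepted with probability at most
\begin{align}
2^{nR'}\,2^{KF}(F+1)\,\poly(n)\,2^{-n(F-1)(\sigma-K\delta)}\,.
\end{align}
The blocklength is $FKn$, so every rate below $\frac{F-1}{F}\big[(\kappa-2/K)\beta-\delta\big]$ is achievable. Let $F,K\to\infty$ and $\beta\uparrow\RMI(\avrc)$. \qed

\subsection{Part 2: Known Statistics}
Let $0<\beta<\RKS(\avrc)$. We first find a single $p$ that satisfies (\ref{eq:beta}). Fan's minimax theorem \cite{Fan} gives $\min_q\sup_p\phi(p,q)=\sup_p\min_q\phi(p,q)$ under two conditions:
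\begin{itemize}
\item each $\phi(p,\cdot)$ is continuous and convex on the simplex;
\item for all $p_0$, $p_1$ and $\lambda\in[0,1]$, there is a $p$ with $\phi(p,\cdot)\ge(1-\lambda)\phi(p_0,\cdot)+\lambda\phi(p_1,\cdot)$.
\end{itemize}
Take $\phi=\Ir+\Id$. The first condition holds because mutual information is convex in the channel. For the second, let $Q\sim\text{Bernoulli}(\lambda)$, draw $(\tilde U,X,X_1)\sim p_Q$, and set $U=(Q,\tilde U)$. Then $\Id$ equals the average of its two values, and $\Ir\ge I_q(\tilde U;Y_1|X_1,Q)$ is at least the average of its two values. Hence, $\sup_p\min_q\phi\ge\RKS(\avrc)>\beta$, as required.

\emph{Encoding}:
A message $m\in[1:2^{nR'}]$ is sent in one frame, which is followed by a forwarding phase. Regard $(X,X_1)\to Y$ as an AVC without a relay. By \cite{BBT}, its random code capacity is
\begin{align}
\min_q\max_{p(x,x_1)}I_q(X,X_1;Y)\ge\RKS(\avrc)>\beta\,.
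\end{align}
For each $j$, take an independent random code for this AVC, with $N_j$ messages, length $\lceil(\log N_j)/\beta\rceil$, and vanishing error probability. The $K$ codes are used one after another. In the $j$th, the sender transmits its component of the codeword for $l_j(m)$. The relay transmits its component of the codeword for $\hat l_j$, or for the index $1$ if $\hat l_j=*$.

\emph{Decoding}:
Let $\tilde l_j$ be the output of the $j$th decoder. The receiver looks for a unique $m'$ for which there is a set $\Dset$ such that $l_j(m')=\tilde l_j$ for all $j\in\Dset$, and $(m',\Dset)$ satisfies (\ref{eq:test}).

\emph{Analysis of Probability of Error}:
Since $l_j(m)$ is uniform, the probability that $\hat l_j=l_j(m)\ne\tilde l_j$ is at most the error probability of the $j$th code. Together with Lemma~\ref{lemm:frame}, this shows that $m$ is accepted with $\Dset=\Dset^*$, with probability tending to one. By (\ref{eq:wrong}), a wrong message is accepted with probability at most $2^{nR'}2^K\poly(n)2^{-n(\sigma-K\delta)}$.

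By (\ref{eq:layers}), the blocklength is at most $(1+\kappa)Kn+O(1)$. Therefore, every rate below $\big[(\kappa-2/K)\beta-\delta\big]/(1+\kappa)$ is achievable. Let $K\to\infty$ and $\beta\uparrow\RKS(\avrc)$. \qed

\section{Proof of Lemma~\ref{lemm:forward}}
\label{app:forward}

\subsection{The Subset Channel}
For a pmf $P$ on $\Aset$, define the truncated entropy
\begin{align}
H_\ell(P)=\sum_aP(a)\min\Big\{\ell,\log\frac1{P(a)}\Big\}\,.
\end{align}
The next lemma shows that a perturbation of $\Phi_\ell$ with divergence $d$ can remove only about $\log d$ bits of mutual information.

\begin{lemma}
\label{lemm:subset}
Let $A\sim P$ and $\ell\ge0$.
\begin{enumerate}[1)]
\item If $Z$ is the output of $\Phi_\ell$, then $I(A;Z)\le\min\{\ell,\,H_\ell(P)+1\}$.
\item If $Z$ is the output of a channel $\Phi'$ with $d=D(\Phi'\|\Phi_\ell|P)<\infty$, then $I(A;Z)\ge H_\ell(P)-\log(3+d)$.
\end{enumerate}
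\end{lemma}
\begin{proof}
Let $\mu$ be the law of a set that contains each letter independently with probability $2^{-\ell}$. Then $\Phi_\ell(z|a)\le2^\ell\mu(z)$, so $I(A;Z)\le\ell$ for every input distribution. Let $\chi$ be the indicator of the event $P(A)\ge2^{-\ell}$. We have
\begin{align}
I(A;Z)\le H(\chi)+\Pr(\chi=1)H(A|\chi=1)+\Pr(\chi=0)\,\ell\le1+H_\ell(P)\,,
\end{align}
where the last step uses $\Pr(A=a|\chi=1)\ge P(a)$ whenever $P(a)\ge2^{-\ell}$.

For part 2, define the weights $w(a)=\min\{1,2^\ell P(a)\}$, and let $\Lambda=\sum_{a\in Z\setminus\{A\}}w(a)$. Under $\Phi_\ell$, using $2^w-1\le w$ for $w\in[0,1]$,
\begin{align}
\E_{\Phi_\ell}\big[2^\Lambda\,\big|\,A\big]=\prod_{a\ne A}\big(1+2^{-\ell}(2^{w(a)}-1)\big)\le\prod_a\big(1+P(a)\big)\le e\,.
\end{align}
By the variational inequality for divergence, $\E_{\Phi'}\Lambda\le d+\log\E_{\Phi_\ell}2^\Lambda\le d+\log e$.

From here on, the channel is $\Phi'$. As $d<\infty$, we have $A\in Z$ almost surely. Bound $H(A|Z)$ by the cross entropy with the pmf on $Z$ that is proportional to $w$. Jensen's inequality then gives
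\begin{align}
H(A|Z)\le\E\log\frac{w(A)+\Lambda}{w(A)}\le\log(1+d+\log e)+\E\log\frac1{w(A)}\,.
\end{align}
Since $1+\log e<3$ and $\E\log\big(w(A)/P(A)\big)=H_\ell(P)$, the claim follows.
\end{proof}

For a uniform input, $H_\ell(P)=\ell$ whenever $\ell\le2^k$. Apply the lemma with $\Phi'=\Phi_\ell$ and average over $L$. For the multiscale link in state $1$, this gives
\begin{align}
\label{eq:linkcap}
I(A;O)\le k\ \text{ for every input}\,,\qquad I(A;O)\ge k-2\ \text{ for the uniform input}\,.
\end{align}

\subsection{The Derivative of $G$}
Let $\psi_i(\ell)=I(A_i;Z^{(\ell)}|O_{\sim i})$, where $Z^{(\ell)}$ is a fresh output of $\Phi_\ell$ with input $A_i$. By Lemma~\ref{lemm:subset}, $0\le\psi_i(\ell)\le\ell$. Allow each state $S_i$ its own parameter $\theta_i$. Then
\begin{align}
I(A^n;O^n)=I(A^n;O_{\sim i})+I(A_i;O_i|O_{\sim i})=I(A^n;O_{\sim i})+\theta_i\sum_{j=1}^k2^{-j}\psi_i(2^j)\,,
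\end{align}
and neither $I(A^n;O_{\sim i})$ nor $\psi_i$ depends on $\theta_i$. The mutual information is therefore affine in each $\theta_i$. Setting all the parameters to $\theta$, we find that $G$ is a polynomial, with
\begin{align}
\label{eq:deriv}
G'(\theta)=\sum_{i=1}^n\sum_{j=1}^k2^{-j}\psi_i(2^j)\ge0\,.
\end{align}

\subsection{The Information Left at the Relay}
Write $J_i=(S_i,L_i)$ and $\Omega_i=(V,J^n,Z^{i-1})$. The sequence $J^n$ is independent of $A^n$, and $V$ is a function of $(J^n,Z^n)$. Hence,
\begin{align}
\label{eq:left}
G(\theta)-I(A^n;V|J^n)=I(A^n;Z^n|V,J^n)\ge\sum_{i=1}^nI(A_i;Z_i|\Omega_i)\,.
\end{align}
Let $d_i=I(\Omega_i;Z_i|A_i,L_i)$. Since the link is memoryless,
\begin{align}
d_i\le H(Z_i|A^n,J^n,Z^{i-1})-H(Z_i|A^n,\Omega_i)=I(V;Z_i|A^n,J^n,Z^{i-1})\,,
\end{align}
and so
\begin{align}
\label{eq:budget}
\sum_{i=1}^nd_i\le H(V)\le nC_1\,.
\end{align}

Draw $\tilde Z_i$ from $\Phi_{L_i}(\cdot|A_i)$, conditionally independently of all other variables. Condition on a value of $\Omega_i$, which fixes $L_i$. The channel from $A_i$ to $\tilde Z_i$ is still $\Phi_{L_i}$. The channel from $A_i$ to $Z_i$ may change, but its divergence from $\Phi_{L_i}$ has mean $d_i$ over $\Omega_i$. We apply both parts of Lemma~\ref{lemm:subset} to the conditional law of $A_i$, and then Jensen's inequality, to obtain
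\begin{align}
\label{eq:copy}
I(A_i;Z_i|\Omega_i)\ge I(A_i;\tilde Z_i|\Omega_i)-1-\log(3+d_i)\,.
\end{align}
As $\Omega_i$ is a function of $O^n$ and determines $L_i$,
\begin{align}
\label{eq:more}
I(A_i;\tilde Z_i|\Omega_i)=H(\tilde Z_i|\Omega_i)-H(\tilde Z_i|A_i,L_i)\ge I(A_i;\tilde Z_i|O^n)\,.
\end{align}

We now use the scales. Given $L_i=\ell$, the intersection $Z_i\cap\tilde Z_i$ is an output of $\Phi_{2\ell}$. Moreover, $J_i$ is independent of $(A_i,O_{\sim i})$. By the chain rule and data processing,
\begin{align}
I(A_i;\tilde Z_i|O^n)
&=I(A_i;Z_i,\tilde Z_i|O_{\sim i},J_i)-I(A_i;Z_i|O_{\sim i},J_i)\nonumber\\
&\ge\theta\sum_{j=1}^k2^{-j}\big[\psi_i(2^{j+1})-\psi_i(2^j)\big]\nonumber\\
&=\theta\Big[\sum_{j=1}^k2^{-j}\psi_i(2^j)-\psi_i(2)+2^{-k}\psi_i(2^{k+1})\Big]
\ge\theta\sum_{j=1}^k2^{-j}\psi_i(2^j)-2\,.
\label{eq:scales}
\end{align}
Combine (\ref{eq:copy})--(\ref{eq:scales}) and sum over $i$. By (\ref{eq:deriv}), (\ref{eq:budget}) and the concavity of the logarithm,
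\begin{align}
\sum_{i=1}^nI(A_i;Z_i|\Omega_i)\ge\theta G'(\theta)-3n-n\log(3+C_1)\,.
\end{align}
Substituting in (\ref{eq:left}) proves (\ref{eq:forward}). \qed

\section{Proof of Theorem~\ref{theo:sharp}}
\label{app:sharp}

\subsection{Single-Letter Quantities and Achievability}
In both examples, the sender has a noiseless bit to the relay and a noiseless bit to the receiver. Thus, $\Cd=\Cr$ by \cite[Lemma 6]{PS}. In state $0$, $Y_1$ is a function of one input bit, so $\min_q\Ir\le1$. In state $1$, $Y$ is a function of $X_1$ and one input bit, so $\min_q\Id\le1$. It follows that $\RDF\le2$.

To see that partial decode-forward meets the cutset bound on each $W_q$, we argue as in \cite{EGZ}. In Example~\ref{ex:two}, let $U=(T,A,B)$. The output $Y_1$ includes $(S,T)$ and depends on the inputs only through $U$. Hence, for every $p(x,x_1)$,
\begin{align}
\label{eq:EGZ}
I_q(X;Y,Y_1|X_1)\le I_q(U;Y_1|X_1)+H_q(Y|S,T,X_1)\,.
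\end{align}
Replace the input distribution by the one with the same marginals on $(T,D,X_1)$ and $(U,X_1)$, under which $D$ and $(A,B)$ are independent given $(T,X_1)$. Since $Y$ is a function of $(S,T,D,X_1)$, this changes neither $I_q(X,X_1;Y)$ nor the right-hand side of (\ref{eq:EGZ}). The latter now equals $\Ir+\Id$, so the two bounds coincide. For Example~\ref{ex:one}, use the same argument with $U=X''$, with $T$ omitted, and with $X'$ and $X''$ independent given $X_1$. In particular, $\RKS=\RCS$ in both examples.

In Example~\ref{ex:one}, take independent uniform inputs and $U=X''$, and put $\theta=q(1)$. By (\ref{eq:linkcap}),
\begin{align}
\Ir\ge1+\theta(k-2)\,,\qquad \Id=1+(1-\theta)k\,,\qquad I_q(X,X_1;Y)\ge C_1\ge k\,.
\end{align}
Thus, $\RMI(\avrc_1)\ge k$. In state $0$, $I(X;Y,Y_1|X_1)\le k+2$, so $\RCS(\avrc_1)\le k+2$.

In Example~\ref{ex:two}, let $T$ be constant, take the other inputs independent and uniform, and let $U=(A,B)$.
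\begin{itemize}
\item If $q(2)\le1/2$, set $T=0$. Then $I_q(X,X_1;Y)\ge2k(1-q(2))\ge k$, and $\Ir+\Id\ge kq(0)+(k-2)q(1)+2kq(2)\ge k-2$.
\item If $q(2)>1/2$, set $T=1$. The first $k$ bits of $X_1$ always arrive, so $I_q(X,X_1;Y)\ge k$. Also, $\Ir\ge2kq(2)\ge k$.
\end{itemize}
Thus, $\RKS(\avrc_2)\ge k-2$. In state $2$, $Y$ takes $2^k+1$ values, so $\RCS(\avrc_2)\le k+1$.

The lower bounds on both capacities now follow from Theorem~\ref{theo:lower}.

\subsection{The Jamming Distribution}
Let $\nu$ be the probability measure with density $1/(e\theta^2)$ on $[1/e,1)$ and an atom of mass $1/e$ at $\theta=1$. Its mean is $2/e$. Since $(G/\theta)'=-(G-\theta G')/\theta^2$, every polynomial $G$ satisfies
\begin{align}
\label{eq:parts}
\int\big[G(\theta)-\theta G'(\theta)\big]d\nu(\theta)=G(1/e)-G'(1)/e\,.
\end{align}

\begin{lemma}
\label{lemm:average}
Let $(A^n,D^n)$ be a function of an arbitrarily distributed message $M$, such that $(A_i,D_i)$ is constant for all $i$ outside a fixed set of $t$ positions. Generate $O^n$ and $E^n$ as in Example~\ref{ex:one}, with i.i.d.\ $\text{Bernoulli}(\theta)$ states independent of $M$. If $V$ is a function of $O^n$ that takes at most $2^{nC_1}$ values, then
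\begin{align}
\int I_\theta(M;S^n,E^n,V)\,d\nu(\theta)\le\kappa kt+n\big[3+\log(3+C_1)\big]\,.
\end{align}
\end{lemma}
\begin{proof}
The pair $(S^n,L^n)$ is independent of $M$, and $V$ is independent of $M$ given $(A^n,S^n,L^n)$. Therefore,
\begin{align}
I_\theta(M;S^n,E^n,V)\le I_\theta(A^n;V|S^n,L^n)+H_\theta(E^n|S^n)\,.
\end{align}
The last term is at most $(1-\theta)kt$, which integrates to $(1-2/e)kt$. For the first term, use Lemma~\ref{lemm:forward} and (\ref{eq:parts}). We have $G'(1)\ge0$, and by (\ref{eq:linkcap}), $G(\theta)\le\sum_iI_\theta(A_i;O_i)\le\theta kt$. So the first term integrates to at most $kt/e+n[3+\log(3+C_1)]$. Adding the two bounds completes the proof.
\end{proof}

\subsection{Converse Proof}
Consider a random code of rate $R$ whose error probability is at most $\varepsilon$ for every state sequence. By Fano's inequality, under every i.i.d.\ state distribution,
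\begin{align}
\label{eq:fano}
(1-\varepsilon)nR-1\le I(M;Y^n|\Gamma)\,.
\end{align}
The sender has no feedback, so the joint law of $(\Gamma,M,X^n)$ does not depend on the state distribution.

In Example~\ref{ex:one}, condition on $\Gamma$ and on the two sequences of bits $T'$ and $T''$. Conditioning on these bits reduces the mutual information by at most $2n$. Then $V=X_1^n$ is a function of $O^n$ with at most $2^{nC_1}$ values, and $Y^n$ is a function of $(S^n,E^n,V)$. Integrating (\ref{eq:fano}) over $\nu$ and applying Lemma~\ref{lemm:average} with $t=n$, we obtain
\begin{align}
(1-\varepsilon)nR-1\le n\big[\kappa k+5+\log(3+C_1)\big]\,.
\end{align}
Letting $n\to\infty$ and $\varepsilon\to0$ proves part 1.

In Example~\ref{ex:two}, let $\tau$ be the expected fraction of times at which $T_i=0$. First, let the jammer use only the states $0$ and $1$, and condition on $(\Gamma,T^n)$. Lemma~\ref{lemm:average} applies to the inputs after replacement, with $C_1=2k$ and with $t$ equal to the number of zeros in $T^n$. This gives
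\begin{align}
\label{eq:jamA}
(1-\varepsilon)nR-1\le n\big[\kappa k\tau+4+\log(3+2k)\big]\,.
\end{align}
Next, let the state be $2$ at all times. Then
\begin{align}
\label{eq:jamB}
(1-\varepsilon)nR-1\le H(T^n)+H(Y^n|T^n)\le n\big[1+k(1-\tau)\big]\,.
\end{align}
Average (\ref{eq:jamA}) and (\ref{eq:jamB}) with the weights $1/(1+\kappa)$ and $\kappa/(1+\kappa)$. The parameter $\tau$ cancels, leaving
\begin{align}
(1-\varepsilon)nR-1\le n\Big[\frac{\kappa}{1+\kappa}\,k+4+\log(3+2k)\Big]\,,
\end{align}
which proves part 2. \qed

\section{Proof of Theorem~\ref{theo:beyond}}
\label{app:beyond}

For $s\in\Sset=[1:r]$, let
\begin{align}
c_s=(8r^3)^s\,,\qquad b_s=2r^2c_s\,,\qquad \eta_s=\frac1{rc_s}\,.
\end{align}
The inputs are $X=(T,D,A)\in[1:r]\times\{0,1\}^2\times\{0,1\}^{b_r}$ and $X_1\in\{0,1\}^{c_r}$. In state $s$, the channel draws a uniform mask $N\in\{0,1\}^{b_s}$. The relay gets $(s,Z)$, where $Z$ is the modulo-$2$ sum of $N$ and the first $b_s$ bits of $A$. The receiver gets
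\begin{itemize}
\item the state $s$ and the first $c_s$ bits of $X_1$;
\item a symbol $E$, which is $D$ if $T=s$ and $*$ otherwise;
\item the mask $N$ with probability $\eta_s$, independently of everything else, and $*$ otherwise.
\end{itemize}

\subsection{Achievability with Known Statistics}
Fix $q$. If $q(s)\ge1/2$ for some $s$, then setting $T=s$ gives a direct erasure channel of capacity $2q(s)\ge1$.

Otherwise, the two most likely states each have probability at least $1/(2r)$. Call them $s<s'$. The relay-receiver channel has capacity at least $q(s')c_{s'}\ge2b_s$. In each block, the relay can therefore reliably forward all the words $Z$ that it received in state $s$ during the previous block. The receiver knows the states, and removes the mask whenever it has it. This provides an erasure channel from the sender, of capacity $q(s)\eta_sb_s\ge1$. In both cases, $\Cd(W_q)\ge1$.

\subsection{Converse Proof}
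Given a random code, choose $s$ such that $\frac1n\sum_i\Pr(T_i=s)\le1/r$, and let the state be $s$ at all times. By concavity, $H(E^n)\le n[h(1/r)+2/r]$.

Condition on $\Gamma$. Let $V$ consist of the $nc_s$ relay bits that reach the receiver, and let $\Iset$ be the set of times at which the mask is revealed. The sequence $Z^n$ is i.i.d.\ uniform and independent of $(M,\Iset)$, and $V$ is a function of $Z^n$. Furthermore, $(\Iset,N_\Iset)$ is independent of $M$, and given $(M,\Iset)$, the words $N_\Iset$ and $Z_\Iset$ determine each other. Hence,
\begin{align}
I(M;V,\Iset,N_\Iset)=I(M;V|\Iset,N_\Iset)\le I(M,Z_\Iset;V|\Iset)=I(Z_\Iset;V|\Iset)\,.
\end{align}
As the $Z_i$ are independent, $I(Z_i;V|Z_{\mathcal{J}})\le I(Z_i;V|Z^{i-1})$ for every fixed $\mathcal{J}\subseteq[1:i-1]$. The chain rule thus gives
\begin{align}
I(Z_\Iset;V|\Iset)\le\eta_s\sum_{i=1}^nI(Z_i;V|Z^{i-1})\le\eta_s\,nc_s=\frac nr\,.
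\end{align}
Altogether, $I(M;Y^n|\Gamma)\le H(E^n)+n/r\le n[h(1/r)+3/r]$, and the theorem follows from (\ref{eq:fano}). \qed

\end{document}
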